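# Nearest Neighbor Descent Can Miss Almost All Closest Points under a Doubling Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether NN-Descent, a standard heuristic for building $K$-nearest neighbor graphs, succeeds on all data of bounded growth, as the argument of its inventors suggests. The answer is no, for every $K$ between $\mathrm{polylog}\,n$ and $\exp(\sqrt{\log n})$. First, we construct Euclidean point sets whose counting measure is doubling with an absolute constant. Then, we follow the algorithm on these sets through about $\log n/\log K$ dependent rounds. Finally, we show that its recall tends to zero however long it runs, and that almost every point misses its closest neighbors by an arbitrarily large factor in distance.

## I. Introduction

NN-Descent was introduced by Dong, Charikar and Li [1]. We are given a set $V$ of $n$ points with a distance $d$, and we want the $K$ closest points to each $v\in V$ without computing all distances. The algorithm gives each point a random list $L_0(v)$ of $K$ other points and repeats the update

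$$L_{t+1}(v)=\text{the } K \text{ points closest to } v \text{ among its neighbors and their neighbors.}$$

It needs no coordinates and no index, which has made it a common first step in learning pipelines. For instance, UMAP [3] uses it to build the graph from which an embedding is learned.

The explanation offered in [1] is that, when $K=c^3$, each round should halve the radius of every list. This argument is presented as a heuristic, and it rests on three assumptions:

- doubling the radius of a ball multiplies its size by at most $c$;
- each current list is uniformly distributed in a ball around its owner;
- certain events concerning different lists are independent.

The first assumption concerns the data, and the other two concern the algorithm's own state. The question left open is whether the first is enough for short lists to work.

In this paper we show that it is not, even when $c$ is an absolute constant and $K$ is far larger than $c^3$. For $\log^C n\le K\le\exp(\sqrt{\log n})$, we give data on which almost every point finds at most a $K^{-\gamma}$ fraction of its $K$ nearest neighbors. The constants $c,C,\gamma$ are not optimized, and the result is asymptotic. Our proof does not cover constant $K$.

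The construction gives each point a hidden type, which changes distances by a tiny amount in favor of equal types. Points of different types can then be introduced to each other only through the innermost part of a list. Their share of the edges falls by a constant factor in every round, until the graph separates by type almost everywhere. The true nearest neighbors of a point belong to the other types.

The main difficulty is that a direct analysis multiplies its errors by a constant in each round. It therefore survives only $O(\log K)$ rounds, while we need about $\log n/\log K$. We show that expansion and scarcity of short cycles renew each other from round to round. We then use expansion to show that errors in the degrees accumulate only additively.

## II. Related work:

Growth-restricted metrics were introduced by Karger and Ruhl [4], who gave exact nearest neighbor search with near-linear preprocessing and logarithmic query time. Beygelzimer, Kakade and Langford [5] developed cover trees under the same assumption. Our instances are therefore easy for other algorithms.

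The closest work is that of Baron and Darling [2]. They proved an $O(nK^2\log n)$ bound for a range-query variant of NN-Descent on a homogeneous Poisson process, and noted that they could not analyze the ranking-based algorithm even on a circle. They also showed that NN-Descent is not subquadratic on metrics whose distances are ordered at random. There, the rankings of nearby points are essentially unrelated and no growth condition is imposed. Our result gives failure under the condition that was meant to exclude it. Bratić et al. [6] studied experimentally how points of large in-degree harm the algorithm. In our instances all degrees are $O(K)$ while the separation takes place.

Indyk and Xu [7] and Daliri et al. [8] studied the worst case of graph-based search, which concerns answering queries on a graph already built. The idea that a mild local preference can produce complete separation goes back to Schelling [9]. Our spectral estimates use inequalities of Tropp [10], [11], the second of which builds on Rudelson and Vershynin [12].

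## III. Preliminaries:

Logarithms are natural unless a base is shown, and $B(v,r)$ is the closed ball in $V$. For a matrix $G$, we write $\|G\|$ for its operator norm, $G_X$ for its principal submatrix on $X$, and $\circ$ for the entrywise product. The norm of a symmetric matrix is at most its largest absolute row sum. We write $1_X$ for an indicator vector and $1_v$ for a coordinate vector.

**Definition 1.** $V$ has *growth constant at most $c$* if its counting measure is doubling with constant $c$, that is,
$$|B(v,2r)|\le c\,|B(v,r)|\qquad\text{for all } v\in V,\ r>0 .$$

Put $\ell=\log^2 n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{O(1)}e^{-\ell}$. Each of the following bounds holds w.o.p., for matrices of dimension at most $n$.

**(T1)** If $X_i\in[-J,J]$ are independent and $\sum\mathbb E|X_i|\le y$, then $|\sum(X_i-\mathbb EX_i)|=O(\sqrt{yJ\ell}+J\ell)$. This is Bernstein's inequality.

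**(T2)** If $X_i\in[0,J]$ are adapted to a filtration, then $\sum X_i\le2\sum\mathbb E[X_i\mid\text{past}]+J\ell$. This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

**(T3)** Suppose a symmetric matrix has zero diagonal and independent centered entries in $[-1,1]$ above it. If the variances in each row sum to at most $y$, its norm is $O(\sqrt{y\ell}+\ell)$. This is the matrix Bernstein inequality [10].

**(T4)** If $G$ is symmetric and $X$ contains each index independently with probability $\sigma$, then
$$\|G_X\|=O\Big(\ell\max_{u,w}|G(u,w)|+\sqrt{\sigma\ell}\,\max_u\|G1_u\|_2+\sigma\|G\|\Big).$$
Theorem 1.1 of [11] gives this bound for $(\mathbb E\|G_X\|^\ell)^{1/\ell}$, and Markov's inequality gives the stated form.

## IV. Main Results

This section states the algorithm and the theorem. The lemmas are stated where they are needed and proved afterwards.

**Problem setup:** The input is a finite metric space $V$ with distinct distances and a list size $K$. The only randomness in the algorithm is the choice of the initial lists.

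> **NN-Descent**
>
> **Input:** $V,d,K$
>
> 1. Independently for each $v$, let $L_0(v)$ be a uniform $K$-subset of $V\setminus\{v\}$.
> 2. For $t=0,1,2,\dots$, perform round $t+1$:
>    - Let $A_t$ be the adjacency matrix of the graph joining $v,w$ when $w\in L_t(v)$ or $v\in L_t(w)$.
>    - Call $w\ne v$ a *candidate* of $v$ if it is within two steps of $v$ in this graph.
>    - Let $L_{t+1}(v)$ be the $K$ candidates closest to $v$.
>
> **Output:** the lists after any number of rounds.

The proof also applies if the candidates are only the ends of two-step walks, together with the current list from the second round on.

**Theorem 1.** *There are absolute constants $c,C,\gamma>0$ such that the following holds for all large $n$, every integer $K$ with $\log^Cn\le K\le\exp(\sqrt{\log n})$, and every $\Lambda\ge1$. There is a set of $n$ points in $\mathbb R^n$, with growth constant at most $c$, on which with probability at least $1-1/K$ all but $4n/K$ points $v$ satisfy, for every $t\ge1$:*

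*(a) $L_t(v)$ contains at most $K^{1-\gamma}$ of the $K$ nearest neighbors of $v$;*

*(b) every point of $L_t(v)$ is at least $\Lambda$ times as far from $v$ as its $\lceil K^\gamma\rceil$-th nearest neighbor.*

### Proof of Theorem 1

We construct a random instance and fix one outcome at the end. Let $\alpha\le10^{-3}$ be a small positive constant and $b$ a large integer constant. Put
$$\beta=1/b,\qquad j=\lfloor\alpha\log_2K\rfloor,\qquad m=2^j .$$
We require $189\beta\le e^{-24}$ and condition (3) below. Constants in $O(\cdot)$ may depend on $b$. We choose $C$ last, so that each fixed power of $\log n$ in the proof is at most $K^{0.001}$.

**A deterministic recursion.** A *type* is an element of $\{0,1\}^j$. Two types, or two points carrying them, *agree at time $t$*, written $\sim_t$, if their first $\min(t+1,j)$ bits coincide. For a nonnegative matrix $Q$ indexed by types or by points, define
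$$x(v)=\sum_{w\sim_tv}Q(v,w),\qquad z(v)=\sum_{w\not\sim_tv}Q(v,w),\qquad \theta(v)=\frac{1-\beta(x(v)+z(v))}{(1-\beta)x(v)},$$
$$\widehat Q(v,w)=Q(v,w)\max\{\theta(v),\theta(w)\}\,1\{v\sim_tw\},$$
$$\Phi_t(Q)=g_t\big(\beta Q^2+(1-\beta)\widehat Q^2\big).\tag{1}$$
The scalar $g_t$ is chosen below. The map $\Phi_t$ will describe one round of the algorithm. Call $Q$ *admissible* if $1\le x\le5$ and $z\le6$ everywhere. In that case $0<\theta\le1/x$.

Let $\sigma_0$ be the power of two in $[1/K,2/K)$. Define matrices indexed by types by
$$s_0\equiv4K\sigma_0/m,\qquad s_{t+1}=\Phi_t(s_t).$$
By induction, $s_t(\tau,\tau')$ depends only on the first $\min(t,j)$ bits of $\tau\oplus\tau'$. So its functions $x,z,\theta$ are constants $x_t^*,z_t^*,\theta_t^*$, and $x_0^*=z_0^*\in[2,4)$. We take $g_t=\beta K\sigma_{t+1}$, where $\sigma_{t+1}$ is the power of two that puts $x^*_{t+1}$ in $[2,4)$.

Suppose $z_t^*\le5$. Then the rows of $s_t$ sum to at most $9$, and $x_t^*\theta_t^*\in[1-9\beta,1]$. A row of $s_{t+1}$ therefore has mass $g_t(1\pm100\beta)$ on its own $\sim_t$ class, and at most $18g_t\beta z_t^*$ outside it. The relation $\sim_{t+1}$ either keeps this class or cuts it into two halves of equal mass. By induction,
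$$1\le g_t\le9,\qquad \frac1K\le\sigma_t\le\frac{9b}K,\qquad z_t^*\le5,\qquad z^*_{t+1}\le162\beta z^*_t\ \text{ for } t\ge j.\tag{2}$$
Thus $z_t^*\le1/K$ for $t\ge t_1:=j+\lceil\log(5K)/\log(b/162)\rceil$. We take $\alpha$ small and $b$ large enough that, for large $K$,
$$m\cdot1440^{\,t_1}\le K^{0.004}.\tag{3}$$

Let $N_0=n/m$ and $N_{t+1}=\beta\sigma_tN_t$, and let $T$ be the last index with $N_T\ge K^4$. Since $\beta\sigma_t\in[1/K,9/K]$ for $t\ge1$,
$$N_T<K^5,\qquad \log K-6\le\frac{\log n}{\log K}-6\le T\le\log n.\tag{4}$$

**The point set.** We build a tree whose root is the level-$0$ *cell*. For $t<T$, below each level-$t$ cell we put a complete binary tree with $1/\sigma_t$ leaves, called level-$(t+1)$ *clusters*. Each of these has $b$ children, the level-$(t+1)$ cells.

Each point $v$ independently chooses a uniform level-$T$ cell and a uniform type $\tau(v)$. We identify a node with the set of points below it. By (T1), w.o.p. the following holds for all $t\le T$:

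**(G1)** Every level-$t$ cell has $(1\pm1/K)N_t$ points of each type.

Inside each level-$T$ cell, form as many disjoint *complete groups* as possible, each with one point of every type. Cut the remaining points into groups of size $m$, list these after the complete groups, and merge any remainder into the last group. Continue the tree by repeatedly halving this list of groups, and then each group, as evenly as possible. If (G1) fails, complete the tree arbitrarily.

Under (G1), every node has at least a $1/(2b)$ fraction of its parent's points. Below the level-$T$ cells, this fraction is at least $1/6$.

For $v\ne w$, let $h(v,w)=(4\Lambda)^{-k}$, where $k$ is the depth of their lowest common ancestor, and let $h_0$ be the least such value. Let $\xi_{vw}=\xi_{wv}$ be independent and uniform on $[0,1]$. If the lowest common ancestor is a level-$(t+1)$ cluster, put $\chi(v,w)=(1\{v\not\sim_tw\}+\xi_{vw})/2$. Otherwise put $\chi(v,w)=\xi_{vw}$. Define
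$$d(v,w)^2=h(v,w)^2+\frac{h_0^2}{n}\chi(v,w).$$

This distance is Euclidean. To see this, let $\sum a_v=0$. Off the diagonal, $h^2-h_0^2$ is a nonnegative combination of indicators of lying in different parts of a partition. Each such indicator has quadratic form $-\sum_{\text{parts}}(\sum_{v\in\text{part}}a_v)^2\le0$. The remaining term $h_0^2(1+\chi/n)$ contributes at most $-h_0^2\|a\|_2^2+h_0^2\|a\|_2^2=0$. Hence $\sum a_va_wd(v,w)^2\le0$, which is Schoenberg's criterion [13] for an isometric embedding in $\mathbb R^n$.

We have $h\le d\le2h$. If $B(v,2r)\ne\{v\}$, let $X$ be the lowest node containing this ball. The child of $X$ containing $v$ has diameter at most $r$, so it lies in $B(v,r)$. Under (G1), the growth constant is therefore at most $c=2b$.

**The state of the algorithm.** Let $H_t(v,w)=1$ if $v\ne w$ lie in the same level-$t$ cell and are candidates of each other in round $t+1$, and let it be $0$ otherwise. Put $Q_t=\sigma_tH_t/K$, and write $x_t(v),z_t(v)$ for its functions $x,z$. Let $S_t(v,w)=s_t(\tau(v),\tau(w))/N_t$ when $v,w$ share a level-$t$ cell, and $0$ otherwise. Let $1_\tau$ indicate the points of type $\tau$.

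Call time $t$ *good* if (G1) holds at $t$, together with the following.

**(G2)** If $t\ge1$, then in round $t$ every $v$ has fewer than $K$ candidates in its level-$t$ cell, and at least $K$ candidates $w\sim_{t-1}v$ in its level-$t$ cluster.

**(G3)** $\|Q_t-S_t\|\le K^{-0.44}$.

**(G4)** $H_t^4(v,v)\le K^{4.5}$ for every $v$.

**(G5)** $e_t:=\max_v\sum_\tau|(Q_t1_\tau)(v)-s_t(\tau(v),\tau)|\le K^{-0.46}$.

Under (G2), $L_t(v)$ consists of all candidates in the cell of $v$, followed by the agreeing candidates in the rest of its cluster with the smallest $\xi_{vw}$. Under (G5), $Q_t$ is admissible and $H_t$ has degrees at most $10K/\sigma_t\le10K^2$.

Let $\mathcal G_t$ be the event that times $0,\dots,t$ are good. Let $\mathcal F_t$ be generated by the initial lists, the types, the level-$t$ cells of all points, and the $\xi_{vw}$ of pairs in different level-$t$ cells. Under (G2), forming $L_t(v)$ needs no comparison inside a level-$t$ cell. So $\mathcal G_t\in\mathcal F_t$, and on this event $\mathcal F_t$ determines $A_t$ and $H_t$. Given $\mathcal F_t$, the lower positions of the points and the remaining $\xi_{vw}$ are independent and uniform.

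**Lemma 1.** $\mathbb P(\mathcal G_T)\ge1-n^{-\omega(1)}$.

We finish the theorem first and prove this lemma afterwards.

**The types separate.** Call a pair *mixed* if its points have different types. Let $W_t$ count the ordered mixed pairs with $H_t(v,w)=1$.

Take $j\le t<T$. On $\mathcal G_{t+1}$, every edge of $A_{t+1}$ is an edge of $H_t$, and every mixed edge lies inside a level-$(t+1)$ cell. A pair counted by $W_{t+1}$ lies in one such cell and is joined by a walk of length one or two containing a mixed edge. So the whole walk lies in that cell.

Two given points of a level-$t$ cell fall in the same next cell with probability $\beta\sigma_t$, and three do so with probability $(\beta\sigma_t)^2$. Hence, on $\mathcal G_t$,
$$\mathbb E[W_{t+1}1_{\mathcal G_{t+1}}\mid\mathcal F_t]\le W_t\Big(\beta\sigma_t+2(\beta\sigma_t)^2\frac{10K}{\sigma_t}\Big)\le21\beta^2K\sigma_tW_t .$$
Thus the expectation of $\sigma_tW_t1_{\mathcal G_t}$ is multiplied in each step by at most $21\beta g_t\le e^{-24}$. On $\mathcal G_j$ we have $\sigma_jW_j\le10Kn$, and (4) gives $T-1-j\ge\frac12\log K$. Therefore
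$$\mathbb E[W_{T-1}1_{\mathcal G_{T-1}}]\le10nK^{-10}.$$

On $\mathcal G_T$, no edge of $A_T$ leaves a level-$T$ cluster, each such cluster has at most $K^6$ points, and $A_T$ has at most $W_{T-1}$ mixed edges. By Markov's inequality and Lemma 1, with probability at least $1-K^{-2}$ the event $\mathcal G_T$ holds and at most $n/K$ points lie in clusters with a mixed edge.

The algorithm never joins different connected components. So every other point has only points of its own type in its list, at all times $t\ge T$. One of the $K$ nearest neighbors of a point never leaves its list after entering it. Such a point therefore never lists one of its $K$ nearest neighbors of another type.

For a point $v$, let $X_v$ be its lowest ancestor with more than $K$ points. This node contains the $K$ nearest neighbors of $v$, has at most $6K$ points, and is a union of consecutive groups. By (G1), all these groups are complete, except for at most $3n/K$ choices of $v$.

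Now let $v$ lie outside both exceptional sets. At most $6K/m$ of its $K$ nearest neighbors have its type. Its $m-1$ nearest neighbors are the rest of its group and are never listed. Every point outside the group is at least $\Lambda$ times as far as any of them. This gives (a) and (b) with $\gamma=\alpha/2$.

By averaging, some fixed outcome of the point set satisfies (G1) and has these properties with probability at least $1-K^{-2}$ over the initial lists. ∎

### Proof of Lemma 1

Put $\nu=K^{-0.49}$. We use two further lemmas, proved below.

**Lemma 2.** *W.o.p., time $0$ is good and $e_0\le m\nu$. For $t<T$, condition on $\mathcal F_t$ and suppose $\mathcal G_t$ holds. Then w.o.p., (G1) at time $t+1$ implies (G2)–(G4) at time $t+1$. Moreover, for each fixed $\mathcal F_t$-measurable $f:V\to[-1,1]$, w.o.p.*
$$\|Q_{t+1}f-\Phi_t(Q_t)f\|_\infty\le\nu.\tag{5}$$

**Lemma 3.** *Fix $t$ and the types. For an admissible $Q'$ and $f:V\to[-1,1]$, there is a family $\mathcal T(Q',f)$ of at most $5n$ functions $V\to[-1,1]$ with the following property. If $Q$ is admissible and $\|(Q-Q')\varphi\|_\infty\le\zeta$ for all $\varphi$ in the family, then*
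$$\|\Phi_t(Q)f-\Phi_t(Q')f\|_\infty\le1440\,\zeta .$$
*If $Q'$ and $f$ depend only on types, so do the functions in the family.*

We will use (5) for $n^{O(\log\log n)}$ functions, each measurable at the time it is used. Since $\ell=\log^2n$, with probability $1-n^{-\omega(1)}$ condition (G1) holds throughout and none of these applications of Lemma 2 fails. On this event, it remains to prove (G5) at time $t+1$, assuming that all earlier times are good.

Put $D=\lceil\log_2(4\log_2n)\rceil$ and $\mu=K^{-0.48}$.

**Early times.** Let $n_\tau$ be the number of points of type $\tau$, and put $Q_t^*(v,w)=s_t(\tau(v),\tau(w))/n_{\tau(w)}$ for all $v,w\in V$. Then $\Phi_t(Q_t^*)=Q^*_{t+1}$. Also, $e_t$ is the supremum of $\|(Q_t-Q_t^*)f\|_\infty$ over functions $f$ of the type bounded by $1$.

Lemma 3, with (5) for the functions $1_\tau$, gives $e_{t+1}\le1440e_t+m\nu$. By (3),
$$e_t\le1440^{\,t+1}m\nu\le K^{-0.485}\qquad\text{for } t\le t_1+D.\tag{6}$$

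For $t\ge t_1$, agreement means equality of types. Applying (5) to the functions $1-1_\tau$ gives $\max z_{t+1}\le180\beta\max z_t+\nu$. Together with (6), this shows
$$z_t(v)\le\mu\qquad\text{for all } v \text{ and } t\ge t_1.\tag{7}$$

It remains to control $x_{t+1}(v)$ for $t\ge t_1+D$. Define
$$\vartheta(a)=\frac{1-\beta a}{(1-\beta)a},\qquad \psi_i(a)=g_ia^2\big(\beta+(1-\beta)\vartheta(a)^2\big).$$
For $i\ge t_1$ we have $\psi_i(x_i^*)=x^*_{i+1}+O(1/K)$. Also $|\psi_i'|\le1/2$ on $[1,5]$.

**Prediction from $D$ rounds earlier.** Put $r=t-D$. Let $\bar Q_r$ be $Q_r$ with its mixed entries set to zero. For $r\le i\le t$, put $\bar Q_{i+1}=\Phi_i(\bar Q_i)$, and let $\bar x_i$ denote the row sums of $\bar Q_i$. These matrices are $\mathcal F_r$-measurable and block diagonal. Each block consists of the points of one type in one level-$r$ cell.

Let $P$ be $\bar Q_r$ with its rows normalized to sum to one. By (G5) and (1), entrywise,
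$$\bar Q_i=(1\pm\rho_i)\,x_i^*P^{2^{i-r}},\qquad \rho_r\le K^{-0.46},\qquad \rho_{i+1}=O(\rho_i+1/K).\tag{8}$$
All the $\rho_i$ are at most $\rho:=K^{-0.459}$, because $D=O(\log\log n)$. In particular, every $\bar Q_i$ is admissible.

Start with the functions $1_\tau$ at times $t+1$ and $t$, and work backwards. For each function $f$ required at time $i+1$, require $\mathcal T(\bar Q_i,f)$ at time $i$. This produces $n^{O(D)}$ functions, all $\mathcal F_r$-measurable.

Let $\zeta_i$ be the largest value of $\|(Q_i-\bar Q_i)f\|_\infty$ over the functions required at time $i$. Then $\zeta_r\le\mu$ by (7), and $\zeta_{i+1}\le1440\zeta_i+\nu$ by (5) and Lemma 3. Hence
$$\|x_i-\bar x_i\|_\infty\le\zeta:=K^{-0.479}\qquad\text{for } i=t,\ t+1.\tag{9}$$

**Differences between degrees do not expand.** Fix one block. By (G3), $\bar Q_r$ on this block is within $K^{-0.44}$ of a matrix of rank one, and its row sums are at least $1$. So the reversible chain $P$ has all eigenvalues but one bounded by $K^{-0.44}$ in absolute value. Its stationary law $\pi$ satisfies $\pi(v)\ge1/(5n)$, and therefore
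$$\|P^{2^D}(v,\cdot)-\pi\|_1\le2^{-2^D}\sqrt{5n}\le1/n .$$
By (8), row $v$ of $\bar Q_t$ equals $\bar x_t(v)\pi_v$, for a probability vector $\pi_v$ with $\|\pi_v-\pi\|_1=O(\rho)$.

Let $y(u)\in[0,\bar x_t(u)]$ be the row sums of $\widehat{\bar Q_t}$. As $\vartheta$ is decreasing, (1) gives
$$\bar x_{t+1}(v)=\bar x_t(v)\sum_u\pi_v(u)\,\Gamma(\bar x_t(v),u),$$
where
$$\Gamma(a,u)=g_t\Big(\beta\bar x_t(u)+(1-\beta)\,\vartheta\big(\min\{a,\bar x_t(u)\}\big)\,y(u)\Big).$$
Put $R=x^*_{t+1}/x_t^*$. For $a=(1\pm\rho)x_t^*$ we have $\Gamma(a,u)=R+O(\rho)$. Since $\pi_v-\pi$ sums to zero, replacing $\pi_v$ by $\pi$ changes $\bar x_{t+1}(v)$ by only $O(\rho^2)$.

The function $a\mapsto a\Gamma(a,u)$ is continuous. Its derivative is $\Gamma(a,u)$ for $a>\bar x_t(u)$. For $a<\bar x_t(u)$ it is $g_t\beta(\bar x_t(u)-y(u))$, which lies in $[0,\Gamma(a,u)]$. So it is $(R+O(\rho))$-Lipschitz on this range. For $v,v'$ in the block it follows that
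$$|\bar x_{t+1}(v)-\bar x_{t+1}(v')|\le R\,|\bar x_t(v)-\bar x_t(v')|+O(\rho^2).$$

Let $\omega_t$ be the maximum of $|x_t(v)-x_t(v')|/x_t^*$ over points of the same type in the same level-$t$ cell. The last inequality and (9) give $\omega_{t+1}\le\omega_t+O(\zeta)$. Starting from (6), we obtain $\omega_t=O(T\zeta)$.

**The common degree is stable.** Applying (5) to $1_{\tau(v)}$ and using (7), we get $x_{t+1}(v)=\psi_t(x_t(v))+O(\omega_t+\mu)$. Hence
$$|x_{t+1}(v)-x^*_{t+1}|\le\tfrac12|x_t(v)-x_t^*|+O(T\zeta).$$
Iterating from time $t_1+D$ bounds the left side by $O(T\zeta)$. With (7), this gives
$$e_{t+1}\le O(T\zeta)+\mu+1/K\le K^{-0.46},$$
since $T\le\log n$. ∎

### Proof of Lemma 2

We treat a general round first and time $0$ last. Write $H,Q,\sigma,\sim$ for the objects at time $t$, and put $A=A_{t+1}$, $N=N_{t+1}$ and $\delta=\sqrt{\ell/K}$. Cells and clusters are of level $t+1$. All estimates hold w.o.p., simultaneously for all points, cells and clusters.

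**Step 1: the new lists.** Let $H'$ keep the edges of $H$ that lie inside a cluster. By (T1), its degrees are $O(K)$.

Fix a point $u$ and its cell. The pairs (cell of $w$, $\xi_{uw}$) are independent over the $H$-neighbors $w$ of $u$. The expected numbers of candidates of $u$ are:

- $\beta K(x(u)+z(u))$ in its own cell;
- $Kx(u)$ agreeing ones in its cluster;
- $(1-\beta)Kx(u)a$ agreeing ones in the other cells of its cluster with $\xi_{uw}\le a$.

The first two values and (T1) give (G2). The first and third sum to $K$ at $a=\theta(u)\in[0.2,0.6]$. So by (T1), the cutoff for $\xi$ in the list of $u$ is $\theta(u)+O(\delta)$.

Let $\tilde A$ keep an edge $uw$ of $H'$ if it lies inside a cell, or if $u\sim w$ and $\xi_{uw}\le\max\{\theta(u),\theta(w)\}$. Then $A\le H'$, and $A$ differs from $\tilde A$ only where $\xi_{uw}$ is within $O(\delta)$ of this maximum. By (T1), there are $O(\delta K)$ such entries in each row.

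Apply (T1) to $\tilde A$. For a fixed bounded $\mathcal F_t$-measurable $f$ and a cell $Y$ in the cluster of $u$, we obtain
$$\sum_{w\in Y}A(u,w)f(w)=O(\delta K)+\begin{cases}\beta K\,(Qf)(u),&u\in Y,\\ \beta K\,(\widehat Qf)(u),&u\notin Y.\end{cases}\tag{10}$$
Using (10) for $f$, $Qf$ and $\widehat Qf$ gives, for $v\in Y$,
$$\sum_{w\in Y}A^2(v,w)f(w)=\beta K^2\big(\beta Q^2f+(1-\beta)\widehat Q^2f\big)(v)+O(\delta K^2).\tag{11}$$

**Step 2: few candidates are repeated.** We claim that
$$\sum_{w\ne v}\big(A^2(v,w)-1\big)_+=O(K^{1.5}).\tag{12}$$
It suffices to prove this for $H'$. Fix $v$ and its cluster. The indicators $I_u$ that other points of its level-$t$ cell join this cluster are independent with mean $\sigma$.

Write $\partial u$ for the $H$-neighborhood of $u$. Put $U=\{u\in\partial v:I_u=1\}$ and $q(w)=(|U\cap\partial w|-1)_+$. We have $|U|=O(K)$, and we must bound $\sum_{w\ne v}I_wq(w)$.

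Order $\partial v$ arbitrarily. Let $F$ be a symmetric nonnegative matrix on $\partial v$ with row sums at most $J/\sigma$. Then
$$\sum_{u\in\partial v}I_u\min\Big\{J,\sum_{u'<u}I_{u'}F(u,u')\Big\}\le4\sigma^2\sum_{u,u'}F(u,u')+3J\ell.\tag{13}$$
Indeed, the conditional means of the terms on the left sum to at most $\sum_{u'}I_{u'}\,\sigma\sum_uF(u,u')$. This is a sum of independent variables in $[0,J]$, so two applications of (T2) give (13).

By Cauchy–Schwarz and (G4), for every $u$,
$$H^3(v,u)\le\|H1_v\|_2\,\|H^21_u\|_2=O(K^{3.25}).$$
Take $F=(H^2)_{\partial v}$. Its row sums are $H^3(v,u)$ and its total is $H^4(v,v)$, so we may take $J$ of order $K^{2.25}$. This exceeds every degree of $H$, and (13) gives
$$\sum_wq(w)=\sum_{u\in U}\Big|\partial u\cap\bigcup_{u'\in U,\ u'<u}\partial u'\Big|=O(K^{2.5}).$$

The $I_w$ with $w\notin\partial v\cup\{v\}$ are independent of $U$, and $q(w)\le|U|$. By (T2), these points contribute $O(\sigma K^{2.5}+K\ell)=O(K^{1.5})$.

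The points of $U$ contribute at most twice the number of $H$-edges inside $U$. Take $F=H_{\partial v}$ in (13), with $J$ a large multiple of $K$. The total of $F$ is $H^3(v,v)$, so this number of edges is $O(K^{1.25})$. This proves (12).

By (12), for $v$ in a cell $Y$,
$$\sum_{w\in Y}|H_{t+1}(v,w)-A^2(v,w)|=O(K^{1.5}).\tag{14}$$
Multiplying (11) and (14) by $\sigma_{t+1}/K=g_t/(\beta K^2)$ proves (5), since $O(\delta)\le\nu$.

**Step 3: the new graph expands.** Fix a cluster $X$. Apply (T4) to $G=H-(K/\sigma)S_t$ on the level-$t$ cell above $X$. The entries of $G$ are $O(1)$ and its columns have norm $O(K)$. By (G3), $\sigma\|G\|\le K^{0.56}$. Thus $\|G_X\|=O(K^{0.56})$.

For $u,w\in X$, let $M(u,w)$ be $1$ if they share a cell, and $\theta_t^*1\{u\sim w\}$ otherwise. The matrix $M$ is a combination of three indicator matrices of equivalence relations, with coefficients in $[-1,1]$. Entrywise multiplication by such an indicator does not increase the operator norm. So $\|G_X\circ M\|\le3\|G_X\|$.

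Given the cells, the mean of $\tilde A_X$ is within $O(K^{0.54})$ of $H_X\circ M$ in norm, because $\theta(u)=\theta_t^*+O(K^{-0.46})$. By (T3) and Step 1, $A_X$ is within $O(\delta K)$ of this mean. Hence
$$A_X=\bar A+E,\qquad \bar A(u,w)=\frac{\beta K}{N}\,s_t(\tau(u),\tau(w))\,M(u,w),\qquad \|E\|=O(K^{0.56}).$$

Assume (G1) at time $t+1$ from now on. Call the points of one type in one cell a *block*. The matrix $\bar A$ is constant on each product of two blocks. Write $\bar A(B,w)$ for its value on $B\times\{w\}$. By (10) with $f=1_\tau$, (G5) and (G1),
$$\|E1_B\|_\infty=O(K^{0.54})\ \text{ for each block } B,\qquad \sum_B\bar A(B,w)=O(K/N).\tag{15}$$

**Step 4: conditions (G3) and (G4).** By (15), the entries of $E\bar A$ are $O(K^{1.54}/N)$. Its dimension is $O(mN)$, so $\|E\bar A\|=O(mK^{1.54})$. Also $\|E^2\|=O(K^{1.12})$.

Summing over blocks shows that, on a cell, $(\sigma_{t+1}/K)\bar A^2$ equals $S_{t+1}$ entrywise up to a factor $1\pm1/K$. Combining these facts with (14),
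$$\|Q_{t+1}-S_{t+1}\|=O(mK^{-0.46})\le K^{-0.44}.$$
This is (G3).

By (15), the columns of $\bar A$ have norm $O(K/\sqrt N)=O(1/K)$. Since $\|A^i1_v\|_1=O(K^i)$, the identity
$$A_X^k=E^k+\sum_{i<k}E^i\bar AA_X^{k-1-i}$$
gives $\|A^k1_v\|_2=O(K^{0.56k}+K^{k-2})=O(K^{2.24})$ for $k\le4$. As $H_{t+1}\le A+A^2$ entrywise,
$$H_{t+1}^4(v,v)\le\|(A+A^2)^21_v\|_2^2=O(K^{4.48}).$$
This is (G4).

**Time zero.** Give the ordered pairs independent uniform labels in $[0,1]$, and let each point list the $K$ points with the smallest labels. By (T1), every cutoff is $(1+O(\delta))K/n$. So $A_0$ differs in $O(\delta K)$ entries per row from the Erdős–Rényi graph defined by the cutoff $K/n$. It is also contained in the graph defined by the cutoff $2K/n$.

In the latter graph, condition on the neighborhood $U$ of $v$, which has size $O(K)$. The variables $q(w)$ for $w\notin U\cup\{v\}$ are independent, are at most $|U|$, and have total mean $O(K^4/n)$. The number of edges inside $U$ has mean $O(K^3/n)$. So (T2) gives (12) for $A_0$.

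Let $\bar A\equiv2K/n$, with the type classes as blocks. By (T3) and (T1), both $\|A_0-\bar A\|$ and $\|(A_0-\bar A)1_\tau\|_\infty$ are $O(\delta K)$. Since $(\sigma_0/K)\bar A^2=S_0$, Step 4 applies and gives (G3) and (G4).

Finally, $A_0^21_\tau=4K^2/m+O(\delta K^2)$ in every coordinate. With (14), this gives $e_0\le m\nu$. ∎

### Proof of Lemma 3

Let $\theta'$ be the function $\theta$ of $Q'$. Put the following functions in the family:

- the indicators of the $\sim_t$ classes and of their complements;
- $f$ and $Q'f/11$;
- for each $u\in V$ and each $\varphi\in\{f,\ \widehat{Q'}f/5\}$, the function $w\mapsto\max\{\theta'(u),\theta'(w)\}\,1\{w\sim_tu\}\,\varphi(w)$.

They are bounded by $1$, because admissibility bounds the row sums of $Q'$ by $11$ and those of $\widehat{Q'}$ by $5$. They depend only on types if $Q'$ and $f$ do.

The first functions show that $x$ and $z$ differ by at most $\zeta$ between $Q$ and $Q'$. So $|\theta-\theta'|\le3\zeta$. The last functions then give $\|(\widehat Q-\widehat{Q'})\varphi\|_\infty\le15\zeta+\zeta=16\zeta$ for both choices of $\varphi$.

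Now use
$$Q^2f-Q'^2f=Q(Q-Q')f+(Q-Q')Q'f .$$
The right side is bounded by $22\zeta$. The same identity for $\widehat Q$ and $\widehat{Q'}$ gives the bound $160\zeta$. Since $g_t\le9$, the lemma follows. ∎

## V. Conclusion

Bounded growth makes nearest neighbor graphs easy to compute, but it does not make NN-Descent correct with short lists. On our instances, the first $T\approx\log n/\log K$ rounds take $O(nK^2T)$ distance evaluations and bring every list within the $K^6$ nearest points. The algorithm thus appears to converge quickly, yet its recall tends to zero.

Our point sets have large ambient dimension and many nearly equal distances. We do not know whether recall can also vanish in a fixed ambient dimension. Extending the analysis to constant $K$ is another open problem.
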